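\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Short Convergence Proof for the Tseng Splitting Method\\ with Double Inertial Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

In this paper, we give a short proof of the weak convergence theorem of Wang, Lei, Long and Chen for the Tseng splitting method with double inertial steps. The inertial terms are handled by one convexity inequality and one summation, with no energy function and no preliminary boundedness argument. The theorem is obtained in full, and its monotonicity assumptions on the parameters are weakened to convergence. The same summation gives the $O(1/\sqrt n)$ residual rate and, under strong monotonicity, linear convergence. An example in the plane shows that the parameter bound is sharp.

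\section{Introduction}

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is monotone and Lipschitz continuous, and $B:H\to2^H$ is maximal monotone. We consider the monotone inclusion problem (MIP)
\begin{equation}\label{mip}
\text{find } x^*\in H \text{ such that } 0\in(A+B)x^*,
\end{equation}
and write $\Omega$ for its set of solutions.

The forward-backward method of Lions and Mercier \cite{LM} and Passty \cite{Pa} may diverge under these assumptions. Tseng \cite{Ts} restored convergence by adding a second forward step:
\[
y_n=(I+\lambda_nB)^{-1}(I-\lambda_nA)x_n,\qquad x_{n+1}=y_n-\lambda_n(Ay_n-Ax_n).
\]
Following Alvarez and Attouch \cite{AA}, many authors have added inertia to such schemes. Bo\c{t} et al.\ \cite{BSV} treated a relaxed inertial Tseng method. Two different inertial factors were used by Dong et al.\ \cite{DCR} for Mann iterations and by Yao et al.\ \cite{YIS} for variational inequalities. Wang et al.\ \cite{WLLC} combined Tseng's step with two inertial factors, relaxation and adaptive step sizes. Their main result \cite[Theorem 3.1]{WLLC} states that the iterates converge weakly to a solution of MIP \eqref{mip}.

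The proof in \cite{WLLC} has three stages. First, several norm identities and Young's inequality give a second-order inequality for $\varphi_n=\|x_n-p\|^2$, where $p\in\Omega$. Next, an energy $\varphi_n-a_n\varphi_{n-1}+b_n\|x_n-x_{n-1}\|^2$ is shown to be nonincreasing and bounded below, which gives $\sum\|x_n-x_{n-1}\|^2<\infty$. Finally, a lemma from \cite{AA,Ma} gives the convergence of $\{\varphi_n\}$.

The most economical version of this argument that we know is that of Maul\'en et al.\ \cite[Lemma 2 and Theorem 4]{MFP}. It treats one inertial factor and has the same three stages. Building on it, Cortild and Peypouquet \cite{CP} proved a theorem on quasi-nonexpansive mappings with two inertial factors, which is the general result closest to that of \cite{WLLC}. All three papers assume that the effective inertial factor $a_n$ is nondecreasing.

Our proof compares with those of \cite{CP,MFP,WLLC} as follows.

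$\bullet$ The first stage becomes a single use of the convexity of $\|\cdot\|^2$. If the step from $x_n$ to $x_{n+1}$ is prolonged by the right factor, its endpoint is a convex combination of two known points; see \eqref{key}. No inner product of consecutive increments appears.

$\bullet$ The second stage disappears. We apply the positive-part device of \cite{AA} to $\varphi_n-\varphi_{n-1}+c\|x_n-x_{n-1}\|^2$ instead of $\varphi_n-\varphi_{n-1}$. It then proves the summability that it previously needed as a hypothesis; see Lemma \ref{sum}.

$\bullet$ The parameters need only converge, in any manner and at any speed. For a single inertial factor, sequences that are not nondecreasing were treated earlier by other means: by weighted sums in \cite{AC}, and under a summability condition in \cite[Theorem 3.8]{MRV}.

Section 2 contains the summation lemma and two classical facts. Section 3 proves the main theorem. Sections 4 and 5, which that proof does not use, concern strong convergence and sharpness. Section 6 concludes.

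\section{Preliminaries}

We write $\rightharpoonup$ for weak convergence and $[t]_+=\max\{t,0\}$.

\begin{definition}
A mapping $T:H\to2^H$ is \emph{monotone} if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Tx$ and $v\in Ty$. It is \emph{$r$-strongly monotone}, where $r>0$, if the lower bound $0$ can be replaced by $r\|x-y\|^2$. It is \emph{maximal monotone} if it is monotone and has no proper monotone extension.
\end{definition}

From monotone operator theory we use only Minty's theorem \cite{Mi} (see also \cite[Chapter 23]{BC}): if $B$ is maximal monotone and $\tau>0$, then $(I+\tau B)^{-1}$ is single-valued, defined on all of $H$, and nonexpansive. We also use the following observation.
\begin{itemize}
\item[(F)] If $s_n,e_n\ge0$, $s_{n+1}\le s_n+e_n$ and $\sum e_n<\infty$, then $\{s_n\}$ converges, because $s_n+\sum_{k\ge n}e_k$ is nonincreasing.
\end{itemize}

\begin{lemma}\label{sum}
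Let $\varphi_n,\delta_n,a_n\ge0$ with $a_n\to a<1$, and let $0\le b<c$. Suppose that, for all large $n$,
\begin{equation}\label{rec}
\varphi_{n+1}-\varphi_n+c\,\delta_{n+1}\le a_n(\varphi_n-\varphi_{n-1})+b\,\delta_n .
\end{equation}
Then $\sum\delta_n<\infty$ and $\{\varphi_n\}$ converges.
\end{lemma}

\begin{proof}
Put $P_n=\varphi_n-\varphi_{n-1}+c\delta_n$, so that \eqref{rec} reads $P_{n+1}\le a_nP_n+(b-a_nc)\delta_n$. Since $b-ac<(1-a)c$, we can choose $q\in(a,1)$ and $c'\in(0,c)$ with $b-ac<(1-q)c'$. Then there is $N$ such that
\[
[P_{n+1}]_+\le q[P_n]_++(1-q)c'\delta_n,\qquad n\ge N.
\]
Sum this over $m\le n\le M$, where $m\ge N$. This gives the second inequality in
\begin{equation}\label{sandwich}
c\sum_{n=m}^M\delta_n-\varphi_{m-1}\le\sum_{n=m}^M[P_n]_+\le\frac{[P_m]_+}{1-q}+c'\sum_{n=m}^M\delta_n ,
\end{equation}
and the first follows from $P_n\le[P_n]_+$ by telescoping. As $c'<c$, we get $\sum\delta_n<\infty$, and hence $\sum[P_n]_+<\infty$. Since $\varphi_n\le\varphi_{n-1}+[P_n]_+$, the sequence $\{\varphi_n\}$ converges by (F).
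\end{proof}

The next two lemmas are classical. Their proofs are included for completeness.

\begin{lemma}\label{closed}
Let $A:H\to H$ be monotone and $L$-Lipschitz continuous, and let $B$ be maximal monotone. If $v_k\in(A+B)y_k$, $v_k\to0$ and $y_k\rightharpoonup z$, then $z\in\Omega$.
\end{lemma}

\begin{proof}
Fix $\tau\in(0,1/L)$. The contraction $x\mapsto(I+\tau B)^{-1}(z-\tau Ax)$ has a fixed point $x$, and $(z-x)/\tau\in(A+B)x$. By monotonicity, $\langle\tau v_k-(z-x),y_k-x\rangle\ge0$. In the limit, $-\|z-x\|^2\ge0$. So $x=z$ and $0\in(A+B)z$.
\end{proof}

\begin{lemma}[Opial \cite{Op}]\label{opial}
Let $\emptyset\ne S\subset H$. If $\{\|x_n-p\|\}$ converges for each $p\in S$, and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.
\end{lemma}

\begin{proof}
The sequence is bounded, so it suffices to show that any two cluster points $p,p'$ coincide. Since $\|x_n-p'\|^2-\|x_n-p\|^2$ converges, so does $\langle x_n,p-p'\rangle$. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$.
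\end{proof}

\section{Weak convergence}

We begin with the conditions and the algorithm of \cite{WLLC}. Put
\[
\gamma_n=(1-\theta_n)\beta_n,\qquad a_n=\gamma_n+\theta_n\alpha_n .
\]
\begin{itemize}
\item[$(C_1)$] $\Omega\ne\emptyset$.
\item[$(C_2)$] $A:H\to H$ is monotone and $L$-Lipschitz continuous, and $B:H\to2^H$ is maximal monotone.
\item[$(C_3)$] For some $\varepsilon>1$ and some constants $\overline\beta$, $\underline\theta$:
\begin{itemize}
\item[(i)] $0\le\alpha_n\le1$;
\item[(ii)] $0\le\beta_n\le\beta_{n+1}\le\overline\beta<\frac{3+2\varepsilon-\sqrt{8\varepsilon+17}}{2\varepsilon}$;
\item[(iii)] $0<\underline\theta<\theta_n\le\theta_{n+1}\le\frac1{1+\varepsilon}$;
\item[(iv)] $\{a_n\}$ is nondecreasing;
\item[(v)] $\sum p_n<\infty$ and $\mu_n\to0$.
\end{itemize}
\end{itemize}
In (v) it is understood that $p_n\ge0$ and $\mu+\mu_n>0$, so that the step sizes below are positive. (The proof of \cite[Lemma 3.1]{WLLC} tacitly takes $p_n,\mu_n\ge0$.)

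\begin{algorithm}[\cite{WLLC}]\label{alg}
Given $x_0,x_1\in H$, $\mu\in(0,1)$ and $\lambda_1>0$, compute for $n\ge1$
\begin{gather*}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad z_n=x_n+\beta_n(x_n-x_{n-1}),\\
y_n=(I+\lambda_nB)^{-1}(I-\lambda_nA)w_n,\qquad u_n=y_n-\lambda_n(Ay_n-Aw_n),\\
x_{n+1}=(1-\theta_n)z_n+\theta_nu_n,\qquad
\lambda_{n+1}=\min\Big\{\frac{(\mu+\mu_n)\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n+p_n\Big\}.
\end{gather*}
The quotient is read as $+\infty$ when $Aw_n=Ay_n$. Stop if $w_n=y_n$.
\end{algorithm}

If $w_n=y_n$, then $-Ay_n\in By_n$, so $y_n\in\Omega$. We therefore assume that the algorithm does not stop. Our proof uses only the following consequence of $(C_3)$.
\begin{itemize}
\item[$(C_3')$] Condition (v) holds. The sequences $\alpha_n\ge0$, $\beta_n\in[0,1]$ and $\theta_n\in(0,1]$ have finite limits $\alpha$, $\beta$ and $\theta>0$. With $\gamma=(1-\theta)\beta$ and $a=\gamma+\theta\alpha$,
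\begin{equation}\label{cond}
1+a+\theta\alpha^2<\frac{(1-\gamma)^2}{\theta}.
\end{equation}
\end{itemize}
Inequality \eqref{cond} is a rearrangement of the condition for constant parameters in \cite[Section 3.1]{CP}.

\begin{lemma}\label{param}
$(C_3)$ implies $(C_3')$.
\end{lemma}

\begin{proof}
The bounded monotone sequences $\beta_n,\theta_n,a_n$ converge, hence so does $\alpha_n=(a_n-\gamma_n)/\theta_n$. With $s=\varepsilon(1-\beta)$, condition (ii) gives $2s+3>\sqrt{8\varepsilon+17}$. Thus $\beta<1$ and $s^2+3s>2(1+\varepsilon)$. Put $\sigma=(1-\theta)(1-\beta)$. Then $1-\gamma=\sigma+\theta$, and $\sigma\ge s/(1+\varepsilon)$ by (iii). Using $\alpha\le1$ and then $1/\theta\ge1+\varepsilon$, we obtain
\begin{equation}\label{check}
\frac{(1-\gamma)^2}{\theta}-1-a-\theta\alpha^2\ \ge\ \frac{\sigma^2}{\theta}+3\sigma-2\ \ge\ \frac{s^2+3s}{1+\varepsilon}-2,
\end{equation}
and the last expression is positive.
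\end{proof}

The next lemma is Tseng's estimate \cite{Ts} for the adaptive step size. Inertia plays no role in it.

\begin{lemma}\label{tseng}
Assume $(C_2)$ and {\rm(v)}, and fix $\nu\in(\mu,1)$. Then $\inf\lambda_n>0$ and $v_n:=(w_n-u_n)/\lambda_n\in(A+B)y_n$. Moreover, for all large $n$ and all $p\in\Omega$,
\[
(1-\nu)\|w_n-y_n\|\le\|w_n-u_n\|\qquad\text{and}\qquad\|u_n-p\|\le\|w_n-p\|.
\]
\end{lemma}

\begin{proof}
By induction, $\lambda_n\ge\min\{\lambda_1,\inf_k(\mu+\mu_k)/L\}>0$. By (F), $\{\lambda_n\}$ converges, so $\lambda_n/\lambda_{n+1}\to1$. Hence, for large $n$,
\[
\|u_n-y_n\|=\lambda_n\|Aw_n-Ay_n\|\le\frac{\lambda_n(\mu+\mu_n)}{\lambda_{n+1}}\|w_n-y_n\|\le\nu\|w_n-y_n\|,
\]
which gives the first inequality. By the definition of $y_n$, we have $v_n-Ay_n=(w_n-y_n)/\lambda_n-Aw_n\in By_n$. Thus $\langle v_n,y_n-p\rangle\ge0$ by monotonicity, and
\[
\|w_n-p\|^2-\|u_n-p\|^2=\|w_n-y_n\|^2-\|u_n-y_n\|^2+2\lambda_n\langle v_n,y_n-p\rangle\ge0.\qedhere
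\]
\end{proof}

\begin{theorem}\label{main}
Assume $(C_1)$, $(C_2)$, and either $(C_3)$ or the weaker condition $(C_3')$. Then the iterates $x_n$ of Algorithm \ref{alg} converge weakly to a point of $\Omega$.
\end{theorem}

\begin{proof}
Fix $p\in\Omega$ and put $d_n=x_n-x_{n-1}$, $\delta_n=\|d_n\|^2$ and $\varphi_n=\|x_n-p\|^2$. The update rule is
\begin{equation}\label{update}
d_{n+1}=\gamma_nd_n+\theta_n(u_n-x_n).
\end{equation}
Multiply it by $t_n=(1-\gamma_n)/\theta_n>0$ and add $x_n$. The result is a convex combination:
\begin{equation}\label{key}
x_n+t_nd_{n+1}=\gamma_n(x_n+t_nd_n)+(1-\gamma_n)u_n .
\end{equation}
For large $n$ we have $\|u_n-p\|\le\|w_n-p\|$ by Lemma \ref{tseng}, so the convexity of $\|\cdot\|^2$ gives
\[
\|x_n-p+t_nd_{n+1}\|^2\le\gamma_n\|x_n-p+t_nd_n\|^2+(1-\gamma_n)\|x_n-p+\alpha_nd_n\|^2 .
\]
Expand the squares, cancel $\varphi_n$ and divide by $t_n$:
\[
2\langle x_n-p,d_{n+1}\rangle+t_n\delta_{n+1}\le2a_n\langle x_n-p,d_n\rangle+(\gamma_nt_n+\theta_n\alpha_n^2)\delta_n .
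\]
Since $2\langle x_n-p,d_{n+1}\rangle=\varphi_{n+1}-\varphi_n-\delta_{n+1}$ and $2\langle x_n-p,d_n\rangle=\varphi_n-\varphi_{n-1}+\delta_n$, this says
\begin{equation}\label{scalar}
\varphi_{n+1}-\varphi_n+(t_n-1)\delta_{n+1}\le a_n(\varphi_n-\varphi_{n-1})+(a_n+\gamma_nt_n+\theta_n\alpha_n^2)\delta_n .
\end{equation}

Let $t=(1-\gamma)/\theta$. Condition \eqref{cond} is exactly $a+\gamma t+\theta\alpha^2<t-1$. Choose $b<c$ strictly between these two numbers. Then \eqref{scalar} implies \eqref{rec} for large $n$. Also, \eqref{cond} gives $\theta\alpha<1-\gamma$, that is, $a<1$. By Lemma \ref{sum}, $\sum\delta_n<\infty$ and $\{\|x_n-p\|\}$ converges.

By \eqref{update}, $\theta_n(w_n-u_n)=a_nd_n-d_{n+1}$. Together with Lemma \ref{tseng} and $w_n-x_n=\alpha_nd_n$, this gives a constant $K$ such that, for large $n$,
\begin{equation}\label{res}
\|v_n\|+\|w_n-y_n\|+\|x_n-y_n\|\le K(\|d_n\|+\|d_{n+1}\|)\to0 .
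\end{equation}
So if $x_{n_k}\rightharpoonup z$, then $y_{n_k}\rightharpoonup z$ and $v_{n_k}\to0$, and $z\in\Omega$ by Lemma \ref{closed}. As $p\in\Omega$ was arbitrary, Lemma \ref{opial} completes the proof.
\end{proof}

\begin{remark}
Inequality \eqref{scalar} is the one reached in \cite{WLLC}, with its coefficients written differently. The simplification lies in deriving it from \eqref{key} and in concluding by Lemma \ref{sum}. Points of the form $x_n+t_nd_{n+1}$ are familiar from accelerated gradient methods \cite{BT}. A quantity like $P_n$ occurs on the left side of \cite[inequality (5)]{MFP}, but there positive parts are taken only of $\varphi_n-\varphi_{n-1}$, after the energy argument. Bounding the residual by the increments, as in \eqref{res}, also follows \cite{MFP}.
\end{remark}

The $O(1/\sqrt n)$ rate of \cite[Theorem 3.2]{WLLC} needs no further estimate.

\begin{corollary}
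Under the assumptions of Theorem \ref{main}, $M:=\sum_{i\ge1}\|w_i-y_i\|^2$ is finite, and $\min_{1\le i\le n}\|w_i-y_i\|\le\sqrt{M/n}$ for all $n$.
\end{corollary}

\begin{proof}
Combine \eqref{res} with $\sum\delta_n<\infty$.
\end{proof}

\section{Strong convergence}

Under $(C_3)$ and strong monotonicity, \cite[Theorem 4.1]{WLLC} gives convergence in norm. Estimate \eqref{sandwich} shows that this convergence is linear. (The linear rate in \cite[Theorem 4.2]{WLLC} concerns a different parameter range, which depends on $r$ and $L$ and is not considered here.)

\begin{theorem}
In addition to the assumptions of Theorem \ref{main}, let $A$ or $B$ be $r$-strongly monotone. Then $\Omega$ consists of one point $p$, and $\|x_n-p\|=O(\rho^n)$ for some $\rho\in(0,1)$.
\end{theorem}

\begin{proof}
The sum $A+B$ is $r$-strongly monotone. So its zero $p$ is unique, and $r\|y_n-p\|^2\le\langle v_n,y_n-p\rangle$, whence $\|y_n-p\|\le\|v_n\|/r$. By \eqref{res} and $\|x_{m-1}-p\|\le\|x_m-p\|+\|d_m\|$, there is $K_1$ such that
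\[
\varphi_{m-1}+\varphi_m\le K_1(\delta_m+\delta_{m+1})\qquad\text{for large } m.
\]
Put $R_m=\sum_{n\ge m}\delta_n$. By \eqref{sandwich}, $(c-c')R_m\le\varphi_{m-1}+(\varphi_m+c\delta_m)/(1-q)$. Hence there is $K_2>1$ such that, for large $m$,
\[
R_m\le K_2(\delta_m+\delta_{m+1})=K_2(R_m-R_{m+2}).
\]
Thus $R_{m+2}\le(1-1/K_2)R_m$, and $\varphi_m\le K_1R_m$ decays geometrically.
\end{proof}

\section{An example}

Cortild and Peypouquet \cite[Section 3.2]{CP} tested the tightness of their condition numerically on plane rotations. For Algorithm \ref{alg}, a test of this kind can be carried out exactly. It shows that the convexity argument loses nothing in the parameter range, as long as all $\mu\in(0,1)$ are allowed.

\begin{example}
Take constant parameters $\alpha\ge0$, $\beta\in[0,1]$ and $\theta\in(0,1]$ with $a<1$, and suppose that \eqref{cond} is strictly reversed. We construct an unbounded sequence of iterates.

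Let $H=\mathbb C$, viewed as the real plane. Put $Ax=i\mu x$ and $Bx=i(\omega-\mu)x$, where $\omega>0$. Then $(C_1)$ and $(C_2)$ hold, with $\Omega=\{0\}$. Take $\lambda_1=1$ and $p_n=\mu_n=0$, so that $\lambda_n=1$ for all $n$. Then
\[
w_n-u_n=i\omega y_n=\zeta w_n,\qquad\text{where}\quad\frac1\zeta=\frac1{i\omega}+\frac1{1-i\mu}.
\]
The iteration is $d_{n+1}=ad_n-\theta\zeta w_n$. It is solved by $x_n=(1+h)^n$ whenever
\[
h(1-a+h)+\theta\zeta\big(1+(1+\alpha)h\big)=0.
\]
As $\omega\to0$ we have $\zeta\to0$, so this equation has a nonzero root $h$ tending to $0$. For this root,
\[
\frac1h=-(1+\alpha)-\frac{1-a}{\theta\zeta}+\frac{1+(1+\alpha)h}{1-a+h}.
\]
Since $\operatorname{Re}(1/\zeta)=1/(1+\mu^2)$, it follows that
\[
\lim_{\mu\to1}\ \lim_{\omega\to0}\Big(1+2\operatorname{Re}\frac1h\Big)
=\frac{1+a}{1-a}-2\alpha-\frac{1-a}{\theta}
=\frac{1+a+\theta\alpha^2-(1-\gamma)^2/\theta}{1-a}>0 .
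\]
So for $\mu$ near $1$ and small $\omega$, we have $|1+h|^2=1+|h|^2\big(1+2\operatorname{Re}(1/h)\big)>1$, and $|x_n|\to\infty$. The algorithm never stops, because $w_n-u_n=\zeta w_n\ne0$ when $h$ is small.
\end{example}

\begin{remark}
For $\alpha=1$ and $\theta=1/(1+\varepsilon)$, both inequalities in \eqref{check} are equalities. The example therefore applies whenever $\frac{3+2\varepsilon-\sqrt{8\varepsilon+17}}{2\varepsilon}<\beta<1$, so the constant in $(C_3)$(ii) cannot be increased.
\end{remark}

\section{Conclusions}

We have reproved the weak convergence theorem of \cite{WLLC} under weaker assumptions on the parameters. Apart from Lemma \ref{param} and the facts already needed for Tseng's method without inertia, the proof consists of two steps:

(i) the convex combination \eqref{key}, which absorbs both inertial terms and the relaxation;

(ii) the summation \eqref{sandwich}, which gives square summability of the increments and convergence of the distances together.

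\end{document}
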